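# On the Soundness of the Causal Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the three inference rules of Pearl's causal calculus (the do-calculus), including the general form of the third rule. The graphical condition of each rule cuts the structural equations into two independent subsystems. The two sides of the rule differ only in the second subsystem, whose contribution cancels from the conditional probability. The proof uses no intervention nodes, and it obtains the soundness of $d$-separation as a special case instead of assuming it. The disturbances may have arbitrary distributions. With one lemma replaced, the same proof covers conditioning on continuous variables.

## 1 Introduction

Suppose that five discrete variables are generated, from independent disturbances $U_1,\dots,U_5$, by the equations

$$
\begin{gathered}
Z=f_1(U_1),\qquad W_1=f_2(Z,U_2),\qquad Y=f_3(W_1,U_3),\\
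W_2=f_4(Y,U_4),\qquad W_3=f_5(W_2,Z,U_5).
\end{gathered}\tag{1}
$$

We have observed $W=(w_1,w_2,w_3)$ and wish to predict $Y$. Should the prediction change if we also learn the value of $Z$, or learn that $Z$ was held fixed by an experimenter?

Write the observed values into the right-hand sides of Eq. (1). The equations fall into two systems with no variable in common:

$$Y=f_3(w_1,U_3),\qquad W_2=f_4(Y,U_4),\tag{2}$$

$$Z=f_1(U_1),\qquad W_1=f_2(Z,U_2),\qquad W_3=f_5(w_2,Z,U_5).\tag{3}$$

The original system returns $(y,w)$ exactly when (2) returns $(y,w_2)$ and (3) returns $(w_1,w_3)$. These two events are independent, and the second does not involve $y$, so its probability cancels from $P(y\mid w)$. Observing $Z$ or fixing $Z$ alters only the factor that cancels. The prediction therefore stays the same.

The purpose of this paper is to show that this calculation proves the whole of the causal calculus, Theorem 1 of [Pearl 2011]. The customary proof [Pearl 1995] starts from the theorem that $d$-separation implies conditional independence [Verma & Pearl 1988]. That theorem concerns a single distribution, whereas Rules 2 and 3 compare two, so the model is enlarged with intervention nodes and a further analysis of paths is carried out in the enlarged graph. The cancellation makes this second stage unnecessary, because it already compares different systems of equations.

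Section 2 contains the proof, which relies on no outside result. Section 3 compares it with earlier proofs, and Section 4 treats conditioning on events of probability zero.

## 2 Deriving the Causal Calculus

### 2.1 Definitions and Notation

#### 2.1.1 Graphs and $d$-Separation

A *graph* $G$ has nodes $V_1,\dots,V_n$, *arrows* $V_i\to V_j$ with $i<j$, and confounding *arcs* $V_i\leftrightarrow V_j$. Parents and ancestors are defined by the arrows, and each node counts as its own ancestor. The graph $G_{\overline X}$ is obtained by removing all arrows and arcs with an arrowhead in $X$. The graph $G_{\underline X}$ is obtained by removing all arrows with their tail in $X$.

A *path* may traverse arrows and arcs in either direction, and it repeats no node.¹ An interior node of a path is a *collider* if both of its edges on the path have an arrowhead at that node.

**Definition 1** (*$d$-separation*) *A set $S$ blocks a path if some non-collider of the path is in $S$, or some collider of the path is not an ancestor of any node in $S$. For disjoint sets $Y,Z,S$, we write $(Y\perp\!\!\!\perp Z\mid S)_G$ if $S$ blocks every path between $Y$ and $Z$ in $G$.* □

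> ¹ Allowing repeated nodes would give more paths to be blocked, so the results below hold under that reading too.

#### 2.1.2 Theories and Interventions

A *theory* $T$ consists of a joint distribution for disturbances $U_1,\dots,U_n$ and of measurable equations

$$V_i=f_i(V_1,\dots,V_{i-1},U_i),\qquad i=1,\dots,n.\tag{4}$$

The $U_i$ may be vectors and may share components. For each value of the disturbances, the equations have exactly one solution. Its distribution is denoted by $P_T$. We write $U_A$ for the disturbances of a set of nodes $A$.

**Definition 2** (*fit*) *A theory fits $G$ if each $f_i$ uses only $U_i$ and the parents of $V_i$, and if $U_A$ and $U_B$ are independent whenever $A$ and $B$ are disjoint sets that no arc joins.* □

The theories of a structural model fit its graph. This holds whether the independent latent causes are drawn as root nodes or are summarized by arcs between the equations that share them. A theory that fits $G$ continues to fit when edges are added.

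The theory $T_x$ is obtained by replacing the equations for $X$ with $X=x$ and discarding their disturbance arguments. If $T$ fits $G$, then $T_x$ fits $G_{\overline X}$. A hat marks a variable held fixed in this way:

$$P(y\mid\hat x,w)=P_{T_x}(y\mid w)=P_{T_x}(y\mid x,w).\tag{5}$$

In this section, an equality between conditional probabilities is asserted whenever its conditioning events have positive probability.

### 2.2 The Three Rules

**Theorem 1** (*Pearl*) *Let $T$ fit $G$, and let $X,Y,Z,W$ be disjoint sets of nodes.*

**Rule 1** *If $(Y\perp\!\!\!\perp Z\mid X,W)_{G_{\overline X}}$, then*

$$P(y\mid\hat x,z,w)=P(y\mid\hat x,w).\tag{6}$$

**Rule 2** *If $(Y\perp\!\!\!\perp Z\mid X,W)_{G_{\overline X\underline Z}}$, then*

$$P(y\mid\hat x,\hat z,w)=P(y\mid\hat x,z,w).\tag{7}$$

**Rule 3** *Let $Z_0$ consist of the nodes of $Z$ that are not ancestors of $W$ in $G_{\overline X}$. If $(Y\perp\!\!\!\perp Z\mid X,W)_{G_{\overline X\,\overline{Z_0}}}$, then*²

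$$P(y\mid\hat x,\hat z,w)=P(y\mid\hat x,w).\tag{8}$$

> ² This is the general Rule 3′ of [Pearl 2011, footnote 5], where $Z_0$ is written $Z(W)$. The Rule 3 of that paper is the case $W=\emptyset$. Its Eq. (22) should be read with $W$ empty and with the graph $G_{\overline{XZ}}$ named in the accompanying text.

The proof rests on one notion, which records what made Eq. (1) come apart.

**Definition 3** (*split*) *Two disjoint sets of nodes $(K,L)$ split $G$ along $S$ if*

1. *$K\cup L$ contains $S$ and contains the parents of each of its own members;*
2. *every edge between $K$ and $L$ is an arrow with its tail in $S$.* □

**Lemma 1** *If $(Y\perp\!\!\!\perp Z\mid S)_G$, then $G$ has a split $(K,L)$ along $S$ with $Y\subseteq K$ and $Z\subseteq L$.*

*Proof.* Restrict $G$ to the ancestors of $Y\cup Z\cup S$, then remove the arrows leaving $S$, and call the result $H$. Let $K$ be the union of the connected components of $H$ that meet $Y$, and let $L$ be the rest of $H$. This is a split along $S$. It remains to show that no path in $H$ joins $Y$ to $Z$.

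Suppose otherwise, and choose such a path $p$ with the fewest colliders. Any node of $S$ on $p$ is a collider, since no arrow of $H$ leaves $S$. As $p$ is blocked in $G$, it must therefore have a collider $c$ that is not an ancestor of $S$ in $G$. Since $c$ belongs to $H$, a directed path $q$ of $G$, possibly of length zero, leads from $c$ to $Y$ or to $Z$. By symmetry, say it leads to $Z$. This path avoids $S$, so it lies in $H$.

Follow $p$ from its end in $Y$ until it first meets $q$, and then follow $q$. The result is a path in $H$ from $Y$ to $Z$ whose only colliders are colliders of $p$ that come before $c$. This contradicts the choice of $p$. □

**Lemma 2** (*cancellation*) *Let $T$ fit $G$, let $(K,L)$ split $G$ along $S$, and let $Y\subseteq K$. There is a function $Q$, determined by the equations for $K$ and the distribution of $U_K$, such that for every $R\subseteq L$,*

$$P_T(y\mid s,r)=Q(y\mid s).\tag{9}$$

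*Proof.* Take the equations for $K\cup L$, including those for $S$, and substitute $s$ for $S$ on their right-hand sides. By Definition 3, they become two separate recursive systems, one for $K$ and one for $L$. Mark their solutions with a star. Then $K^*$ is a function of $U_K$ and $L^*$ is a function of $U_L$. No arc joins $K$ to $L$, so $K^*$ and $L^*$ are independent.

An assignment to $K\cup L$ in which $S=s$ solves the old equations if and only if it solves the new ones. Solutions are unique, so the events $\{S=s\}$ and $\{S^*=s\}$ coincide, and on this event the old and new solutions agree.

Let $A$ be the event that $K^*$ agrees with $s$ on $S\cap K$. Let $B$ be the event that $L^*$ agrees with $s$ on $S\cap L$ and with $r$ on $R$. Then

$$P_T(y\mid s,r)=\frac{P(Y^*=y,\,A)\,P(B)}{P(A)\,P(B)}=P(Y^*=y\mid A),\tag{10}$$

and the last expression refers only to the system for $K$. □

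*Proof of Theorem 1.* In each case, Lemma 1 gives a split $(K,L)$ along $X\cup W$ of the graph named in the rule, with $Y\subseteq K$ and $Z\subseteq L$. Intervening on nodes of $Z$ changes neither the equations for $K$ nor $U_K$, so it leaves the function $Q$ of Lemma 2 unchanged.

*Rule 1.* Apply Lemma 2 to $T_x$, once with $R=Z$ and once with $R=\emptyset$. Both sides of Eq. (6) equal $Q(y\mid x,w)$.

*Rule 2.* The graph $G_{\overline X}$ differs from $G_{\overline X\underline Z}$ only by arrows with their tails in $Z\subseteq L$. Hence $(K,L)$ also splits $G_{\overline X}$ along $X\cup Z\cup W$. Both $T_{xz}$ and $T_x$ fit $G_{\overline X}$, so both sides of Eq. (7) equal $Q(y\mid x,z,w)$.

*Rule 3.* Both $T_{xz}$ and $T_{xz_0}$ fit $G_{\overline X\,\overline{Z_0}}$, so

$$P(y\mid\hat x,\hat z,w)=Q(y\mid x,w)=P(y\mid\hat x,\hat z_0,w).\tag{11}$$

No node of $Z_0$ is an ancestor of $Y$ in $G_{\overline X}$. Indeed, a shortest directed path from $Z_0$ to $Y$ would survive in $G_{\overline X\,\overline{Z_0}}$. It would avoid $X$, which no arrow enters, and it would avoid $W$, by the definition of $Z_0$. It would thus be unblocked, contrary to hypothesis.

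So $Z_0$ contains no ancestor of $Y\cup W$ in $G_{\overline X}$, and $(Y,W)$ is computed by the same equations in $T_{xz_0}$ as in $T_x$. We may therefore erase $\hat z_0$ from Eq. (11), which gives Eq. (8). □

**Corollary 1** *Let the observed variables be discrete. Suppose that Rules 1–3 and the laws of probability, applied to observed variables, reduce a query to an expression without hats. Then any two theories that fit $G$ and generate the same positive observed distribution give the query the same value.*

*Proof.* The solutions of $T$ and $T_x$ agree whenever the former has $X=x$. Hence $P_{T_x}(w)\ge P_T(x,w)>0$ for all disjoint observed sets $X$ and $W$. Every step of the reduction is therefore valid in both theories, and the final expression depends only on the observed distribution. □

### 2.3 Computing with Splits: An Example

A split can often be seen at a glance, and Lemma 2 can then be used directly. Take the running example of [Pearl 2011], the graph $X\to Z\to Y$ with an arc $X\leftrightarrow Y$, and assume a positive discrete distribution.

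**Step 1.** The pair $(\{Z\},\{X\})$ splits $G$ along $\{X\}$. Comparing $T$ with $T_x$ gives $P(z\mid\hat x)=P(z\mid x)$.

**Step 2.** The pair $(\{X,Y\},\{Z\})$ splits $G$ along $\{X,Z\}$. Comparing $T$ with $T_z$ gives $P(y\mid\hat z,x)=P(y\mid x,z)$. Fixing $Z$ does not affect $X$, so $P(y\mid\hat z)=\sum_{x'}P(y\mid x',z)P(x')$.

**Step 3.** The pair $(\{Y\},\{X,Z\})$ splits $G_{\overline X}$ along $\{X,Z\}$. Here Eq. (10) reads $P(y\mid\hat x,z)=P(f_Y(z,U_Y)=y)=P(y\mid\hat z)$.

Together these give Pearl's formula

$$P(y\mid\hat x)=\sum_z P(z\mid x)\sum_{x'}P(y\mid x',z)P(x').\tag{12}$$

## 3 Relation to Earlier Proofs

### 3.1 Sources of the Ingredients

Neither lemma should be taken for a new discovery. Lemma 1 is one direction of the pruning test for $d$-separation in [Darwiche 2009], a relative of the moral-graph criterion of [Lauritzen et al. 1990]. A split is essentially the *topological separation* of [Heymann et al. 2021, Definition 9], which is the closest precedent for the present approach.

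Substituting values on right-hand sides while retaining the equations is the node-splitting operation of [Richardson & Robins 2013]. It is applied here to the conditioning variables. That a conditional probability depends on only some of the mechanisms of a network is known from [Geiger et al. 1990] and [Shachter 1998]. The product form of the event $\{S=s\}$ is the rectangle property of two-party protocols [Kushilevitz & Nisan 1997].

The contribution of this paper is the derivation of all three rules, under Pearl's own graphical conditions, by applying one split to two theories.

### 3.2 What Is Saved

1. The proof in [Pearl 1995], expounded in [Tucci 2013], imports the $d$-separation theorem. It then adds intervention nodes and, for Rule 3, transfers separation to the augmented graph by a case analysis of paths. The proof above needs neither the imported theorem nor the augmented graph. The soundness of $d$-separation is its Rule 1 with $X=\emptyset$.

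2. The potential-outcome proof of [Malinsky et al. 2019], given for finite state spaces, has a brief final step. That step rests on a global Markov property for single-world intervention graphs, imported from other papers, on a monotonicity property of interventions, and on translations of the three conditions (their Propositions 3–7). Here Lemmas 1 and 2 are the only preparation, and both are proved in full.

3. In [Heymann et al. 2021], the calculus is reduced to one conditional independence statement, for countable variables and disturbances, in a framework that also admits cycles. Interventions are encoded by an additional variable in an enlarged model, and the link to $d$-separation is established in separate work [De Lara et al. 2021]. Recording in Lemma 2 that $Q$ depends only on the system for $K$ removes the need for the enlarged model.

4. The categorical derivation of [Yin & Zhang 2022] yields specialized forms of the rules. The full rules are recovered by first deducing the truncated factorization and then appealing to the known fact that it implies them.

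5. For continuous variables, [Forré 2021] develops transitional conditional independence, its separoid rules, and a global Markov property for graphs with input nodes; see also [Chen 2026]. For the purpose of proving the three rules, Lemma 3 below replaces that development.

## 4 Extensions and Limitations

When the conditioning variables are continuous, conditional distributions are determined only up to null sets, and arbitrary versions of the two sides of a rule need not agree. The appropriate assertion is that the two sides have a common version, as in [Forré 2021] and [Chen 2026, Theorem 3.7]. In this section, all variables and disturbances take values in standard Borel spaces.

**Theorem 2** *In the setting of Theorem 1, fix $x$. Under the condition of each rule, one probability kernel is a version of both sides of the rule, simultaneously for all values at which $Z$ may be held. The kernel depends on $w$ in Rules 1 and 3, and on $(z,w)$ in Rule 2.*

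Only Lemma 2 has to be replaced. We use the standard existence theorem for conditional distributions with a parameter [Kallenberg 2017, Theorem 1.25]. It states that every probability kernel $\rho(dt,du\mid a)$ into a product of two standard Borel spaces factors as $\mu(dt\mid a)\,\nu(du\mid a,t)$, where $\mu$ is its first marginal and $\nu$ is a probability kernel.

**Lemma 3** *Under the hypotheses of Lemma 2, there is a probability kernel $Q(dy\mid s)$, constructed from the equations for $K$ and the distribution of $U_K$, that is a conditional distribution of $Y$ given $(S,R)$ for every $R\subseteq L$.*

*Proof.* List $S$ as $S_1,\dots,S_m$ in the order of Eq. (4). The starred solution of Lemma 2 is jointly measurable in $s$ and the disturbances, and it equals the actual solution when $s$ is the actual value of $S$. By recursiveness, we can therefore write

$$
Y=h(S,U_K),\qquad
S_j=\begin{cases}g_j(S_{<j},U_K)&\text{if }S_j\in K,\\ g_j(S_{<j},U_L)&\text{if }S_j\in L,\end{cases}\tag{13}
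$$

and $R$ is a function of $(S,U_L)$. The function $h$, and the functions $g_j$ with $S_j\in K$, are built from the equations for $K$.

Let $\mathcal F_j=\sigma(S_{\le j},U_L)$. Using only these functions and the distribution of $U_K$, we construct kernels $Q_j(du\mid s_{\le j})$ that give the conditional distribution of $U_K$ given $\mathcal F_j$. By independence, $Q_0$ can be taken to be the distribution of $U_K$.

If $S_j\in L$, then $\mathcal F_j=\mathcal F_{j-1}$, and we set $Q_j=Q_{j-1}$.

If $S_j\in K$, take the image of $Q_{j-1}(\cdot\mid s_{<j})$ under $u\mapsto(g_j(s_{<j},u),u)$. This is the conditional distribution of $(S_j,U_K)$ given $\mathcal F_{j-1}$. Factor it as $\mu(dt\mid s_{<j})\,Q_j(du\mid s_{<j},t)$. For $F\in\mathcal F_{j-1}$ and measurable sets $C,D$,

$$
\begin{aligned}
P(F,\,S_j\in D,\,U_K\in C)
&=E\Big[1_F\int_D Q_j(C\mid S_{<j},t)\,\mu(dt\mid S_{<j})\Big]\\
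&=E\big[1_F\,1_D(S_j)\,Q_j(C\mid S_{\le j})\big].
\end{aligned}\tag{14}
$$

The events $F\cap\{S_j\in D\}$ form a $\pi$-system generating $\mathcal F_j$, so $Q_j$ has the required property.

Finally, let $Q(\cdot\mid s)$ be the image of $Q_m(\cdot\mid s)$ under $h(s,\cdot)$. It is a conditional distribution of $Y$ given $\mathcal F_m$. Since it depends only on $S$, and $(S,R)$ is $\mathcal F_m$-measurable, it is also a conditional distribution of $Y$ given $(S,R)$. □

*Proof of Theorem 2.* Repeat the proof of Theorem 1 with Lemma 3 in place of Lemma 2. In each rule the two theories share the equations for $K$ and the distribution of $U_K$, so one construction of $Q$ serves both, whatever the value of $z$. The erasure of $\hat z_0$ in Rule 3 rests on an identity between random variables and needs no change. □

Two limitations remain. First, the equations are assumed recursive, as they are in Pearl's theorem. Second, the results concern soundness only. The completeness of the rules for identifying causal effects, which Pearl's paper leaves open, is a separate theorem [Huang & Valtorta 2006, Shpitser & Pearl 2006] and is not reproved here.
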